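# The Choice of the Divergence in Empirical Risk Minimization with $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the solutions to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) are compared across divergences, each with its regularization factor tuned. For bounded losses with finitely many values, the largest factor by which a divergence can improve on the excess risk of the Gibbs algorithm is determined exactly. No improvement is possible on any problem if and only if all derivatives of the convex conjugate of $f$ are nonnegative. This is the case for the reverse relative entropy and the Hellinger and Jensen-Shannon divergences. The Gibbs algorithm is in turn dominated by $\chi^2$ regularization, which is never worse and can be exponentially close to optimal when every Gibbs measure performs at chance level. Arbitrary pairs of divergences are compared through their quasi-arithmetic means, with a sharp factor of two. Finally, nearly matching finite-sample bounds on the worst-case risk are proved for every $f$. Uniform consistency is attainable if and only if $\dot f$ is unbounded above, and the rate $n^{-1/2}$ if and only if $\dot f(u)$ grows at least as fast as $\sqrt{\log u}$.

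## I. Introduction

Empirical risk minimization (ERM) is often carried out over probability measures on the set of models, with a penalty for departing from a reference measure. When the penalty is the relative entropy, or Kullback-Leibler (KL) divergence, the result is the Gibbs algorithm [2], [3]. Other $f$-divergences lead to the ERM-$f$DR problem [4], whose solution and dual are described by Daunas, Esnaola, Perlaza, and Poor [1]. These authors report an experiment in which the Jensen-Shannon and Hellinger divergences give smaller test errors than the relative entropy. They leave open the conditions under which one divergence is preferable to another.

Earlier comparisons mostly concern guarantees. Changing the divergence changes the moment assumptions of PAC-Bayes bounds [5], [6] and the constants in regret bounds for learning from preferences [7]. Root-logarithmic regularizers attain the minimax quantile regret in online learning [8], and $\chi^2$ regularization is more robust than KL regularization to errors in a reward model [9]. Worst-case limiting errors are known for description-length and KL-based rules [10]–[12].

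### A. Motivation

Multiplying $f$ by a constant is the same as changing the regularization factor $\lambda$. A comparison at equal values of $\lambda$ therefore depends on an arbitrary normalization, and what should be compared are the whole regularization paths. The equivalence theorem of [1, Section VI] does not settle this comparison, because it modifies the empirical risk in a data-dependent way.

Two questions arise. On a given problem, how much can be gained by changing the divergence, beyond what is gained by changing $\lambda$? Over all problems, what risk can a given divergence guarantee?

### B. Contributions

Theorems 1 and 2 address the first question for arbitrary pairs of divergences. Theorem 3 gives the exact maximal gain over the Gibbs algorithm, and Corollary 1 characterizes when the gain is bounded, in both directions. Theorem 4 shows that $\chi^2$ regularization dominates the Gibbs algorithm, and that in classification, power divergences of high order are nearly best on every dataset. Theorem 5 and Corollary 2 answer the second question.

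Several ideas come from elsewhere. Mixtures of Gibbs measures over the temperature, and their relation to generalized entropies, are studied in physics as superstatistics [13], [14]. Generalized ensembles are known to reach energy levels that Gibbs measures skip [15]. Theorem 1 is a randomization criterion in the manner of Blackwell [16], and Theorem 2(c) uses a sign-change argument in the manner of [17]. Approximation of log-convex functions by positive power series, within a constant factor, appears in [18]. The sharp constant here comes from an equilibrium-measure argument of the kind used in potential theory. The lower bounds in Theorems 4 and 5 use families of random classifiers, as in [10], [11].

## II. Preliminaries

### A. Notation

Throughout, $f$ and $g$ are strictly convex and differentiable functions on $(0,\infty)$ that vanish at $1$ together with their derivatives $\dot f$ and $\dot g$. Values at $0$ and $\infty$ are limits. For $P\ll Q$, the $f$-divergence is $\mathsf D_f(P\|Q)=\int f(\frac{\mathrm dP}{\mathrm dQ})\,\mathrm dQ$. Let
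$$\psi_f:\mathcal I_f\to[0,\infty),\qquad \mathcal I_f=(-\infty,\dot f(\infty)),$$
be the inverse of $\dot f$, extended by zero for $x\le\dot f(0)$. It is the derivative of the Legendre-Fenchel transform $f^*$.

The *power functions* $f_\alpha$ are defined by $\dot f_\alpha(u)=(u^{\alpha-1}-1)/(\alpha-1)$ and $\dot f_1(u)=\log u$. Up to constant factors, $\alpha=0,\frac12,1,2$ give the reverse relative entropy, the Hellinger divergence, the relative entropy, and the $\chi^2$ divergence. The functions $f_1$ and $f_2$ are also written $\mathrm{KL}$ and $\chi^2$.

### B. The Learning Problem

A *learning problem* consists of a set of models $\mathcal M$ with a reference probability measure $Q$, a data distribution $\mu$ on a set $\mathcal Z$, and a measurable loss $\ell:\mathcal M\times\mathcal Z\to[0,1]$. The loss is assumed to take finitely many values, as in classification or after quantization. This ensures that the ERM-$f$DR problem always has a solution.

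A dataset is a tuple $\boldsymbol z\in\mathcal Z^n$, and $\mathbb E$ denotes expectation over $\boldsymbol z\sim\mu^n$. The empirical and population risks are
$$\mathsf L_{\boldsymbol z}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \mathsf L_\mu(\theta)=\int\ell(\theta,z)\,\mathrm d\mu(z).$$
The *excess risk* of $P\ll Q$ is $\mathsf E(P)=\int\mathsf L_\mu\,\mathrm dP-\operatorname{ess\,inf}_Q\mathsf L_\mu$.

Under $Q$, the function $\mathsf L_{\boldsymbol z}$ takes values $l_1<\dots<l_m$ with positive probabilities $q_1,\dots,q_m$. Any such pair of real vectors $(l,q)$ is called a *profile*.

## III. Comparison of ERM-$f$DR Problems

### A. The Regularization Path

For $\lambda\in(0,\infty)$, the ERM-$f$DR problem is
$$\min_{P\ll Q}\ \int\mathsf L_{\boldsymbol z}\,\mathrm dP+\lambda\,\mathsf D_f(P\|Q).\tag{1}$$
The following lemma is a version of [1, Theorem 1] in which the density may vanish.

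**Lemma 1.** *The problem in (1) has a unique solution $P^{f,\lambda}_{\boldsymbol z}$. For some $\beta\in\mathbb R$, its density with respect to $Q$ on $\{\mathsf L_{\boldsymbol z}=l_j\}$ is*
$$p^{f,\lambda}_j=\psi_f\Big(-\frac{\beta+l_j}{\lambda}\Big).\tag{2}$$
*The map $\lambda\mapsto p^{f,\lambda}$ extends continuously to $[0,\infty]$, with $p^{f,0}=(1/q_1,0,\dots,0)$ and $p^{f,\infty}=(1,\dots,1)$.*

*Proof:* The proof is presented in Appendix A. ∎

The compact set $\{p^{f,\lambda}:\lambda\in[0,\infty]\}$ is the *$f$-path* of the profile. Its endpoints do not depend on $f$, and an increasing affine transformation of $l$ only rescales $\lambda$. Let
$$\mathsf E^\star_f(\boldsymbol z)=\min_{\lambda\in[0,\infty]}\mathsf E\big(P^{f,\lambda}_{\boldsymbol z}\big).$$

**Definition 1 (Advantage).** The advantage $\mathsf A(f,g)$ of $f$ over $g$ is the least $C\ge1$ such that $\mathbb E[\mathsf E^\star_g]\le C\,\mathbb E[\mathsf E^\star_f]$ for all learning problems and all $n$. It is infinite if no such $C$ exists.

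Thus $\mathsf A(f,g)=1$ means that $f$ never outperforms $g$. The following theorem shows that a stronger and a weaker form of this comparison give the same number.

**Theorem 1.** *For $1\le C<\infty$, each of the following is equivalent to $\mathsf A(f,g)\le C$.*

*(a) For every profile and every $\lambda$, some convex combination of points of the $g$-path is coordinatewise at most $Cp^{f,\lambda}$.*

*(b) For every learning problem and every dataset, $\mathsf E^\star_g(\boldsymbol z)\le C\,\mathsf E^\star_f(\boldsymbol z)$.*

*(c) For some $n$, the inequality $\mathbb E[\mathsf E^\star_g]\le C\,\mathbb E[\mathsf E(P^{f,\lambda}_{\boldsymbol z})]$ holds for every learning problem and every deterministic $\lambda$.*

*Proof:* The proof is presented in Appendix B. ∎

Condition (a) does not involve $\mu$. Hence any rule for choosing the regularization factor of $f$ is matched, within the factor $C$, by a randomized rule for $g$ that needs no further knowledge of $\mu$.

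### B. Bounds on the Advantage

For $u,v>0$ and $t\in[0,1]$, consider the quasi-arithmetic mean [19, Chapter III]
$$\mathsf M^t_f(u,v)=\psi_f\big(t\dot f(u)+(1-t)\dot f(v)\big).$$
For $f_\alpha$, this is the power mean of order $\alpha-1$.

**Definition 2.** For $a\ge0$, let $\Gamma_a(f,g)$ be the least $D\ge1$ such that
$$\mathsf M^t_f(u,v)\le\mathsf M^t_g(Du,Dv)\quad\text{whenever}\quad\mathsf M^t_f(u,v)>a.$$
Let $\Gamma^\star(f,g)$ be the least $D\ge1$ such that $c\,\mathsf M^t_f(u,v)\le\mathsf M^t_g(cDu,cDv)$ for all $c,u,v>0$ and $t\in[0,1]$. Each is infinite if no such $D$ exists.

Note that $\Gamma_0(f,g)=1$ if and only if $\dot g\circ\dot f^{-1}$ is convex. For positive second derivatives, this means that $\ddot g/\ddot f$ is nondecreasing.

A dataset is called *U-shaped* if the $Q$-average of $\mathsf L_\mu$ on $\{\mathsf L_{\boldsymbol z}=l_j\}$ is first nonincreasing and then nondecreasing in $j$. This is the classical pattern of overfitting at one end and underfitting at the other.

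**Theorem 2.** *The following hold for all $f$ and $g$.*

*(a) The advantage satisfies*
$$\tfrac12\,\Gamma_1(f,g)\le\mathsf A(f,g)\le2\,\Gamma^\star(f,g),$$
*and the constant $2$ in the upper bound cannot be reduced.*

*(b) If $f$ or $g$ is a power function, then $\Gamma^\star(f,g)=\Gamma_0(f,g)$ and $\mathsf A(f,g)\le4\,\Gamma_{1/2}(f,g)$.*

*(c) If $\Gamma_0(f,g)=1$, then $\mathsf E^\star_g(\boldsymbol z)\le\mathsf E^\star_f(\boldsymbol z)$ for every U-shaped dataset.*

*Proof:* The proof is presented in Appendix C, except for the optimality of the constant, which is shown in Appendix D. ∎

In particular, suppose that $\ddot g/\ddot f$ is nondecreasing. Then $g$ is at least as good as $f$ on U-shaped datasets. If one of the two is a power function, $g$ loses at most a factor of two on any dataset, however many levels the empirical risk has.

## IV. Comparison with the Gibbs Algorithm

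### A. The Advantage over the Relative Entropy

For a nonnegative measure $w$ on $[0,\infty)$, let $\Lambda_w(x)=\int e^{sx}\,\mathrm dw(s)$. The following theorem determines how much any divergence can gain over the Gibbs algorithm.

**Theorem 3.** *The number $1/\mathsf A(f,\mathrm{KL})$ is the largest $\gamma\ge0$ for which there exist $a\in\mathbb R$ and a measure $w$ such that*
$$\gamma+a\big(\psi_f(x)-1\big)\le\Lambda_w(x)\le\psi_f(x)\quad\text{for all }x\in\mathcal I_f.\tag{3}$$
*In particular, $\mathsf A(f,\mathrm{KL})=1$ if and only if $f^*$ has nonnegative derivatives of all orders $k\ge1$ on $\mathcal I_f$.*

*Proof:* The proof is presented in Appendix D. ∎

Theorem 2 yields a criterion for boundedness in each direction.

**Corollary 1.** *Let all functions be restricted to $(\dot f(0),\dot f(\infty))$.*

*(a) $\mathsf A(f,\mathrm{KL})<\infty$ if and only if $h\le\psi_f\le D(1+h)$ for some positive log-convex $h$ and some $D<\infty$.*

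*(b) $\mathsf A(\mathrm{KL},f)<\infty$ if and only if $\psi_f\le h\le D(1+\psi_f)$ for some log-concave $h$ and some $D<\infty$.*

*(c) Both advantages are finite if and only if $\dot f(u)-c\log u$ is bounded for some $c>0$.*

*Proof:* The proof is presented in Appendix D. ∎

### B. Divergences That Dominate the Relative Entropy

**Theorem 4.**

*(a) If $\dot f$ is concave, then $\mathsf A(f,\chi^2)=1$. In particular, $\mathsf A(\mathrm{KL},\chi^2)=1$.*

*(b) For the zero-one loss, every $f$, every $\alpha>1$, and every dataset,*
$$\mathsf E^\star_{f_\alpha}(\boldsymbol z)\le(n+1)^{1/(\alpha-1)}\,\mathsf E^\star_f(\boldsymbol z).$$

*(c) For every $n$, there exist a binary classification problem, whose best model has risk $1/4$, and a deterministic $\lambda$ such that*
$$\mathbb E\big[\mathsf E(P^{\chi^2,\lambda}_{\boldsymbol z})\big]\le(3/4)^n,\qquad \mathbb E[\mathsf E^\star_{\mathrm{KL}}]\ge\tfrac14\big(1-e^{-n/32}-2^{1-n}\big).$$

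*Proof:* The proof is presented in Appendix E. ∎

By (b), the order $\alpha=1+\varepsilon^{-1}\log(n+1)$ is within a factor $e^\varepsilon$ of all divergences simultaneously.

For the zero-one loss, the proofs of (a) and (b) use at most $n+1$ regularization factors, all determined by the training data. By Hoeffding's maximal inequality, selecting among them with $n'$ validation points adds at most $\sqrt{\log(n+1)/(2n')}$ to the expected risk. Up to this term, validated $\chi^2$ regularization is as good as the best Gibbs measure on every classification problem.

### C. Examples

*1) Reverse Relative Entropy:* For $f(u)=u-1-\log u$,
$$\psi_f(x)=(1-x)^{-1}=\int_0^\infty e^{sx}e^{-s}\,\mathrm ds.$$

*2) Hellinger Divergence:* For $f(u)=(1-\sqrt u)^2$,
$$\psi_f(x)=(1-x)^{-2}=\int_0^\infty e^{sx}se^{-s}\,\mathrm ds.$$

*3) Jensen-Shannon Divergence:* For $\dot f(u)=\log\frac{2u}{1+u}$,
$$\psi_f(x)=(2e^{-x}-1)^{-1}=\sum_{k\ge1}2^{-k}e^{kx}.$$

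In these three cases, Theorem 3 gives $\mathsf A(f,\mathrm{KL})=1$. Theorem 1(b) applies in particular when $\mu$ is the empirical distribution of a test set. Hence, on every training and test split, the gains reported in [1, Section VII] are matched by a Gibbs measure with another value of $\lambda$. The Jensen-Shannon solution, for instance, is a mixture of the Gibbs measures with factors $\lambda,\lambda/2,\lambda/3,\dots$, which explains its smaller training error at equal $\lambda$.

*4) Jeffreys Divergence:* Here $\dot f(u)=\log u+1-1/u$, and $\ddot f_1/\ddot f=u/(1+u)$ is increasing. Theorem 2 gives $\mathsf A(f,\mathrm{KL})\le2$. From $\psi_f=e^{x-1}e^{1/\psi_f}$, it follows that $\psi_f(x)-e^{x-1}\to1$ as $x\to\infty$. The only function $\Lambda_w$ with this behavior is $e^{x-1}+1$, which does not vanish at $-\infty$. Hence $\mathsf A(f,\mathrm{KL})>1$.

The table collects these facts. Its other entries follow from Corollary 1(c), Theorem 4, and Corollary 2 below.

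| Divergence | $\mathsf A(f,\mathrm{KL})$ | $\mathsf A(\mathrm{KL},f)$ | Worst-case excess risk |
|---|---|---|---|
| Reverse relative entropy | $1$ | $\infty$ | does not vanish |
| Hellinger | $1$ | $\infty$ | does not vanish |
| Jensen-Shannon | $1$ | $\infty$ | does not vanish |
| Jeffreys | in $(1,2]$ | $\infty$ | $O(n^{-1/2})$ |
| $\chi^2$ | $\infty$ | $1$ | $O(n^{-1/2})$ |

## V. Analysis of the Worst-Case Risk

The advantage is a ratio, and the problems built in Appendix B to approach it have small excess risks. This section determines the absolute size of the risk.

Let $\mathcal P(K,\rho)$ be the class of learning problems with $Q(\mathsf L_\mu\le\rho)\ge1/K$. Fix $n$, a risk level $r\in(0,1)$, and $\delta\in(0,1/2]$. With $d(\cdot\|\cdot)$ the binary relative entropy and $\log^+u=\max\{0,\log u\}$, let
$$\tau(u)=\min\{t\in[0,r]:n\,d(t\|r)\le\log^+u\}.$$
This is roughly the training error that a fraction $1/u$ of the models of risk $r$ reach by chance. Define
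$$\mathsf T_f(\lambda,K)=\inf_{u\ge\delta}\big\{\tau(u)+\lambda\big(\dot f(u)-\dot f(K)\big)\big\},\qquad\mathsf T_f(K)=\sup_{\lambda>0}\mathsf T_f(\lambda,K).\tag{4}$$
Thus $\mathsf T_f$ is the convex envelope of $\tau$ in the coordinate $\dot f(u)$. The following theorem identifies it as the threshold on $\rho$ for avoiding models of risk $r$ with confidence $1-\delta$.

**Theorem 5.** *Let $K\ge2$, $\rho\in[0,r)$, $\varepsilon\ge n^{-1/2}$, and $\xi=e^{-2n\varepsilon^2}$.*

*(a) If $\lambda\in(0,\infty)$ and $\rho\le\mathsf T_f(\lambda,2K)-2\varepsilon$, then every problem in $\mathcal P(K,\rho)$ satisfies*
$$\mathbb E\big[P^{f,\lambda}_{\boldsymbol z}(\mathsf L_\mu\ge r)\big]\le\delta+4\xi.$$

*(b) If $\rho>\mathsf T_f(K/2)+3\varepsilon$, then some binary classification problem in $\mathcal P(K,\rho)$ satisfies*
$$\mathbb E\Big[\min_{\lambda\in[0,\infty]}P^{f,\lambda}_{\boldsymbol z}(\mathsf L_\mu\ge r)\Big]\ge\delta\,(1-1/K)(1-3\xi).$$

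*Proof:* The proof is presented in Appendix F. ∎

The constants do not depend on $f$. The upper bound uses a deterministic $\lambda$, while the lower bound holds against any tuning.

Fix $K\ge4$ and $\delta\le1/5$. Let $\mathsf W_f(n)$ be the infimum of the numbers $\Delta\ge0$ for which a single $\lambda$ gives $\mathbb E[P^{f,\lambda}_{\boldsymbol z}(\mathsf L_\mu>\rho+\Delta)]\le\delta$ for all $\rho$ and all problems in $\mathcal P(K,\rho)$.

**Corollary 2.** *There is a constant $C$, depending only on $f$, $K$, and $\delta$, such that*
$$\frac{\dot f(2)}2\,\omega_f(n)-\frac4{\sqrt n}\le\mathsf W_f(n)\le C\,\omega_f(n),\qquad\text{where}\quad\omega_f(n)=\max_{1\le k\le n}\frac{\sqrt{k/n}}{\dot f(e^k)}$$
*and $k$ is real. The lower bound remains valid if $\lambda$ may depend on the problem and the dataset. Consequently:*

- *$\mathsf W_f(n)\to0$ if and only if $\dot f(\infty)=\infty$;*
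- *$\mathsf W_f(n)=O(n^{-1/2})$ if and only if $\liminf_{u\to\infty}\dot f(u)/\sqrt{\log u}>0$.*

*Proof:* The proof is presented in Appendix G. ∎

The sufficiency of root-logarithmic growth parallels the online result in [8]. The next corollary identifies a class of divergences that are essentially optimal in the worst case.

**Corollary 3.** *For every $f$ and $K\ge1$, it holds that $\mathsf T_f(K)\le\tau(K)$. If $k\mapsto\dot f(e^k)$ is convex, then $\mathsf T_f(K)\ge\tau(K/\delta)$.*

*Proof:* The proof is presented in Appendix G. ∎

The equation $\rho=\tau(K/\delta)$ is the familiar PAC-Bayes relation $n\,d(\rho\|r)=\log(K/\delta)$; compare [20]. It therefore governs every $f_\alpha$ with $\alpha\ge1$. In particular, the worst-case risk of $\chi^2$ regularization depends on $K$ only logarithmically, although the $\chi^2$ divergence of a measure concentrated on a set of mass $1/K$ grows at least linearly in $K$.

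## VI. Conclusions

This work has answered the question left open in [1] for the criterion of excess risk with a tuned regularization factor. The divergences that can outperform the Gibbs algorithm have been characterized, together with the largest possible gain. The reverse relative entropy and the Hellinger and Jensen-Shannon divergences offer no gain and are not uniformly consistent. The $\chi^2$ divergence dominates all of these as well as the relative entropy, at no cost in the worst case.

Two limitations remain. The loss has been assumed to take finitely many values. Also, when neither $f$ nor $g$ is a power function, the bounds in Theorem 2(a) are not shown to be of the same order.

## Appendix A: Preliminaries

*Proof of Lemma 1:* With $\psi_f(-\infty)=0$, the function
$$G(y,\lambda)=q_1\psi_f(y)+\sum_{j>1}q_j\psi_f\big(y-(l_j-l_1)/\lambda\big)$$
is continuous on the compact set $[0,\dot f(1/q_1)]\times[0,\infty]$ and strictly increasing in $y$. Moreover, $G(0,\lambda)\le1\le G(\dot f(1/q_1),\lambda)$. Hence $G=1$ has a unique root $y(\lambda)$, which is continuous in $\lambda$. Taking $\beta=-l_1-\lambda y(\lambda)$ makes (2) a probability density with the stated limits.

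The value in (2) is the unique minimizer of $u\mapsto(\beta+l_j)u+\lambda f(u)$ on $[0,\infty)$. Integrating with respect to $Q$ proves optimality and uniqueness. ∎

A vector $\kappa$ is called *unimodal* if $\kappa(j)\ge\min\{\kappa(i),\kappa(k)\}$ whenever $i<j<k$.

**Lemma 2.** *Let $\nu\mapsto\kappa_\nu$ be a continuous map from $[0,\infty]$ to the nonzero, nonnegative, unimodal vectors in $\mathbb R^m$. Suppose that $\kappa_0$ is maximal at $1$ and $\kappa_\infty$ is maximal at $m$. Then there exist $\nu_1,\dots,\nu_m$ and $w_1,\dots,w_m\ge0$ such that*
$$1\le\sum_iw_i\kappa_{\nu_i}(j)\le2\quad\text{for all }j.$$

*Proof:* Fix $i$. Consider the set of $\nu$ for which $\kappa_\nu$ has a maximizer $j\le i$, and the set for which it has a maximizer $j\ge i$. These sets are closed, nonempty, and cover $[0,\infty]$, so they share a point $\nu_i$. By unimodality, $\kappa_{\nu_i}$ is maximal at $i$. Thus $h_i=\kappa_{\nu_i}/\kappa_{\nu_i}(i)$ is nondecreasing up to $i$ and nonincreasing after $i$.

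By Brouwer's theorem, there is a $c\in[0,1]^m$ such that
$$c_j=\Big(1-\sum_{i\ne j}c_ih_i(j)\Big)_+\quad\text{for all }j.$$
Hence $V=\sum_ic_ih_i$ satisfies $V\ge1$, with $V(j)=1$ whenever $c_j>0$.

Fix $j$, and let $a$ be the largest index $a\le j$ with $c_a>0$. Then
$$\sum_{i\le j}c_ih_i(j)\le\sum_{i\le a}c_ih_i(a)\le V(a)=1.$$
If no such index exists, the sum is zero. Symmetrically, $\sum_{i\ge j}c_ih_i(j)\le1$. Therefore $V\le2$, and $w_i=c_i/\kappa_{\nu_i}(i)$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

Condition (a) says that a mixture of the measures $P^{g,\nu}_{\boldsymbol z}$ is at most $CP^{f,\lambda}_{\boldsymbol z}$. Integrating the nonnegative function $\mathsf L_\mu-\operatorname{ess\,inf}\mathsf L_\mu$ gives (b). Clearly (b) implies $\mathsf A(f,g)\le C$, which implies (c). It remains to show that (c) implies (a).

Suppose that (a) fails for some $\lambda$ and some profile, whose levels may be taken in $[0,1]$. The compact convex hull of the $g$-path is then disjoint from the closed convex set $\{v:v\le Cp^{f,\lambda}\}$. A strictly separating functional is bounded above on the latter set, so its coefficients are nonnegative. Writing them as $q_je_j$ gives
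$$\min_\nu\sum_jq_je_jp^{g,\nu}_j>C\sum_jq_je_jp^{f,\lambda}_j.\tag{5}$$
Since $C\ge1$, subtracting $\min_je_j$ from every $e_j$ preserves (5). After rescaling, $e_j\in[0,1]$ and $\min_je_j=0$.

Fix $n$ and a small $\eta>0$. Let $\mathcal M=\{1,\dots,m\}$ and $Q=q$, let $\mu$ be uniform on $[0,1]$, and let
$$\ell(j,z)=\begin{cases}1&\text{if }z<\eta e_j,\\ \eta^2l_j&\text{otherwise.}\end{cases}$$
Model $j$ has excess risk $\eta e_j+O(\eta^2)$. With probability at least $1-n\eta$, the profile of the dataset is $(\eta^2l,q)$. The remaining datasets contribute $O(n\eta^2)$ to any expected excess risk.

As $\eta\to0$, the quantities $\eta^{-1}\mathbb E[\mathsf E^\star_g]$ and $C\eta^{-1}\mathbb E[\mathsf E(P^{f,\eta^2\lambda}_{\boldsymbol z})]$ therefore converge to the two sides of (5). Hence (c) fails for every $n$. ∎

## Appendix C: Proof of Theorem 2

The proof is divided into three parts.

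*Lower bound.* Let $C=\mathsf A(f,g)<\infty$ and $D>2C$. Take $u>v>0$ and $t\in(0,1)$ with $\bar u=\mathsf M^t_f(u,v)>1$. For small $\eta>0$, let
$$p=(u,\bar u,v,\eta),\qquad l_j=-\dot f(p_j),\qquad q_1=q_3=\eta,$$
and determine $q_2$ and $q_4$ from $\sum_jq_j=\sum_jq_jp_j=1$. As $\eta\to0$, it holds that $q_2\to1/\bar u$ and $q_4\to1-1/\bar u$, so $(l,q)$ is a profile. It satisfies $p=p^{f,1}$ and $l_2=tl_1+(1-t)l_3$.

By Theorem 1, there is a random point $p'$ of the $g$-path with mean at most $Cp$. By Markov's inequality, the conditions
$$p'_1\le Du,\qquad p'_3\le Dv,\qquad p'_4\le\sqrt\eta$$
hold together with probability at least $1-2C/D-C\sqrt\eta$, which is positive for small $\eta$. For such a point, Lemma 1 gives $p'_2\le\mathsf M^t_g(Du,Dv)$. Hence
$$1=\sum_jq_jp'_j\le\eta D(u+v)+q_2\,\mathsf M^t_g(Du,Dv)+\sqrt\eta.$$
Letting $\eta\to0$ gives $\bar u\le\mathsf M^t_g(Du,Dv)$. Thus $\Gamma_1(f,g)\le2C$.

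*Upper bounds.* Fix a profile and $\lambda\in(0,\infty)$; the endpoints of the path need no argument. For $\eta>0$, let $\tilde p_j=\max\{p^{f,\lambda}_j,\eta\}$. By (2), $\dot f(\tilde p_j)$ is a convex function of $l_j$. Hence, for $i<j<k$ with $l_j=tl_i+(1-t)l_k$,
$$\tilde p_j\le\mathsf M^t_f(\tilde p_i,\tilde p_k),\qquad\text{and}\qquad p^{g,\nu}_j=\mathsf M^t_g(p^{g,\nu}_i,p^{g,\nu}_k)\ \text{ if }p^{g,\nu}_k>0.\tag{6}$$
Let $s_\nu(j)=p^{g,\nu}_j/\tilde p_j$, and define the unimodal majorant
$$\kappa_\nu(j)=\min\Big\{\max_{i\le j}s_\nu(i),\ \max_{k\ge j}s_\nu(k)\Big\}.$$
The vector $s_0$ is supported at $1$ and $s_\infty$ is nondecreasing, so Lemma 2 applies. It yields
$$\sum_iw_i\,p^{g,\nu_i}\le2\tilde p,\qquad\text{and}\qquad\tilde p_j\le\sum_iw_i\,\kappa_{\nu_i}(j)\,\tilde p_j.\tag{7}$$
It remains to bound $W=\sum_iw_i$ from below.

Fix $\nu$ and $j$, and write $\kappa=\kappa_\nu(j)$. Either $\kappa\tilde p_j=p^{g,\nu}_j$, or there are $i<j<k$ with $s_\nu(i),s_\nu(k)\ge\kappa>0$. In the second case, (6) gives
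$$p^{g,\nu}_j\ge\mathsf M^t_g(\kappa\tilde p_i,\kappa\tilde p_k).\tag{8}$$
Three bounds follow from (6) and (8), each for finite $D$. Each is inserted into the second inequality in (7), which is then summed against $q$.

- Let $D=\Gamma^\star(f,g)$. Taking $c=\kappa/D$ in Definition 2 gives $\kappa\tilde p_j\le Dp^{g,\nu}_j$. Hence $W\ge1/D$.
- Let $D=\Gamma_{1/2}(f,g)$, with $g$ a power function. Since $\mathsf M_g^t$ is homogeneous, $\kappa\tilde p_j\le Dp^{g,\nu}_j$ whenever $\tilde p_j>1/2$. These indices satisfy $\sum q_j\tilde p_j\ge1/2$, so $W\ge1/(2D)$.
- Let $D=\Gamma_{1/2}(f,g)$, with $f$ a power function. Since $\mathsf M_f^t$ is homogeneous, $\kappa\tilde p_j/D\le p^{g,\nu}_j$ whenever $\kappa\tilde p_j/D>1/2$. Thus $\kappa\tilde p_j\le D(p^{g,\nu}_j+1/2)$ for all $j$, and again $W\ge1/(2D)$.

Divide the first inequality in (7) by $W$ and let $\eta\to0$, using the compactness of the convex hull of the $g$-path. This gives condition (a) of Theorem 1, with $C=2D$ in the first case and $C=4D$ in the other two. Homogeneity of either mean also gives $\Gamma^\star=\Gamma_0$.

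*U-shaped datasets.* Let $e_j\in[0,1]$ be the average excess risk on level $j$, so that $e_j\le\max\{e_i,e_k\}$ for $i<j<k$. Let $d_j(\nu)=p^{g,\nu}_j-\tilde p_j$. By (6) and $\mathsf M_f^t\le\mathsf M_g^t$, the set $\{j:d_j>0\}$ is an interval.

Call $(i,j)$ an *inversion* if $d_i>0>d_j$ and $e_i>e_j$. Let $\mathcal U_<$ be the set of $\nu$ that have an inversion with $i<j$, and $\mathcal U_>$ the set that have one with $i>j$. Both sets are open.

They are also disjoint. Indeed, suppose that $(i,j)$ and $(i',j')$ are inversions with $i<j$ and $i'>j'$. Then $i$ and $i'$ both lie between $j'$ and $j$, while $\max\{e_i,e_{i'}\}>\max\{e_j,e_{j'}\}$. This contradicts the U-shape.

At $\nu=0$, only $d_1$ can be positive, so $0\notin\mathcal U_>$. At $\nu=\infty$, the vector $d$ is nondecreasing, so $\infty\notin\mathcal U_<$. Since $[0,\infty]$ is connected, some $\nu$ has no inversion.

For this $\nu$, let $c=\max\{e_i:d_i>0\}$, with $c=0$ if the set is empty. Then $d_j(e_j-c)\le0$ for all $j$, and thus
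$$\sum_jq_jd_je_j\le c\sum_jq_jd_j\le0.$$
Therefore $\mathsf E^\star_g(\boldsymbol z)\le\mathsf E(P^{f,\lambda}_{\boldsymbol z})+\eta$, and letting $\eta\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

*Sufficiency of (3).* Suppose that (3) holds with $\gamma>0$. For a profile and $\lambda\in(0,\infty)$, let $v_j=\Lambda_w(-(\beta+l_j)/\lambda)$, with $\beta$ in (2). Then $v\le p^{f,\lambda}$ and $\sum_jq_jv_j\ge\gamma$. After normalization, $v$ is a mixture of the Gibbs densities with factors $\lambda/s$, and it is at most $p^{f,\lambda}/\gamma$. Theorem 1 gives $\mathsf A(f,\mathrm{KL})\le1/\gamma$. Since $\gamma=0$ is always feasible, this settles the case of infinite advantage.

*Necessity on a finite set.* Let $C=\mathsf A(f,\mathrm{KL})<\infty$, and fix $x_-<0<x_+$ in $\mathcal I_f$. Let $\mathcal S\subset\mathcal I_f$ be a finite set containing $x_-$, $0$, and $x_+$. Consider the convex cone generated by the vectors $(e^{s(x-\max\mathcal S)})_{x\in\mathcal S}$ with $s\in[0,\infty]$, where $s=\infty$ gives the indicator of $\max\mathcal S$. The generators form a compact set and equal one at $\max\mathcal S$, so the cone is closed. Let $\mathcal K$ be the compact convex set of its elements $v\le\psi_f$.

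Let $\mathcal Q$ be the polytope of probability vectors $q$ on $\mathcal S$ with $\langle q,\psi_f\rangle=1$. Since $\psi_f(x_-)<1<\psi_f(x_+)$, the strictly positive vectors are dense in $\mathcal Q$. For each of them, $\psi_f|_{\mathcal S}$ lies on the $f$-path of the profile with levels $-x$ and weights $q$. Theorem 1 then gives $v\in\mathcal K$ with $\langle q,v\rangle=1/C$.

By continuity and the minimax theorem, a single $v\in\mathcal K$ satisfies $\min_{q\in\mathcal Q}\langle q,v\rangle\ge1/C$. Linear programming duality for this minimum gives $a\in\mathbb R$ such that
$$1/C+a(\psi_f-1)\le v\le\psi_f\quad\text{on }\mathcal S.\tag{9}$$
For some measure $w$, it holds that $\Lambda_w\le v$ on $\mathcal S$, with equality except possibly at $\max\mathcal S$.

*Passage to the limit.* Take increasing sets $\mathcal S_N$ whose union is dense in $\mathcal I_f$, with corresponding $a_N$ and $w_N$. Evaluating (9) at $x_\pm$ shows that $a_N$ is bounded. The bounds $\Lambda_{w_N}(0)\le1$ and $\Lambda_{w_N}(x_+)\le\psi_f(x_+)$ show that the measures $w_N$ are bounded and tight. Along a subsequence, $a_N\to a$ and $w_N\to w$ weakly.

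Given $x\in\mathcal I_f$, choose $x'>\max\{x,0\}$ in the union. The eventual bound $\Lambda_{w_N}(x')\le\psi_f(x')$ makes $e^{sx}$ uniformly integrable, so $\Lambda_{w_N}(x)\to\Lambda_w(x)$. Thus (3) holds with $\gamma=1/C$ on a dense set, and by continuity on $\mathcal I_f$.

*The case $\gamma=1$.* Since $\psi_f-1$ takes both signs, (3) with $\gamma=1$ holds exactly when $a=1$ and $\psi_f=\Lambda_w$. Bernstein's theorem [21, Chapter IV] states that a function on an interval $(-\infty,b)$ has the form $\Lambda_w$ if and only if it is smooth and nonnegative with all derivatives nonnegative. This proves Theorem 3. ∎

*Optimality of the constant in Theorem 2.* For $b>0$, define $f$ by $\psi_f(x)=\max\{e^x,e^{2x-b}\}$. This function is log-convex, so $\Gamma^\star(f,\mathrm{KL})=1$.

Suppose that (3) holds. Letting $x\to\pm\infty$ shows that $w$ is supported on $[1,2]$ and that $\gamma\le a\le e^bw(\{2\})$. Taking $x=0$ gives $\gamma\le w([1,2])$, and taking $x=b$ gives $w([1,2))+e^bw(\{2\})\le1$. Hence $2\gamma\le1+e^{-b}$, and $\mathsf A(f,\mathrm{KL})\ge2/(1+e^{-b})$. This tends to $2$ as $b\to\infty$. ∎

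*Proof of Corollary 1:* On $\mathcal J=(\dot f(0),\dot f(\infty))$, let $h_-(x)$ and $h_+(x)$ be the infimum and supremum of $\psi_f(x')^t\psi_f(x'')^{1-t}$ over all representations $x=tx'+(1-t)x''$. These are the greatest log-convex minorant and the least log-concave majorant of $\psi_f$. The function $h_-$ is either identically zero, or positive and continuous. Since $\mathsf M^t_{\mathrm{KL}}$ is the geometric mean, for $D\ge1$,
$$\Gamma_a(f,\mathrm{KL})\le D\iff\psi_f\le\max\{a,Dh_-\},$$
$$\Gamma_a(\mathrm{KL},f)\le D\iff h_+\le D\max\{a,\psi_f\}.$$

Necessity in (a) and (b) follows from Theorem 2(a), with $h=h_-$ and $h=h_+$, respectively. For sufficiency in (a), note that $\psi_f/h\le2D$ where $\psi_f\ge2D$, and that $\psi_f/h$ is bounded on the compact set $\{1/2\le\psi_f\le2D\}$. Hence $\Gamma_{1/2}(f,\mathrm{KL})<\infty$, and Theorem 2(b) applies. Sufficiency in (b) follows in the same way from $1+\psi_f\le4\max\{1/2,\psi_f\}$.

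If both advantages are finite, then $\log\psi_f$ lies between a finite convex function and a finite concave function. This rules out finite endpoints of $\mathcal J$. The difference of the two functions is concave and nonnegative on $\mathbb R$, hence constant, so both are affine. Thus $\log\psi_f(x)-x/c$ is bounded for some $c>0$, which is the condition in (c). The converse follows from (a) and (b), with $h$ an exponential. ∎

## Appendix E: Proof of Theorem 4

By (2), for $\alpha>1$ and $b>l_1$, the density proportional to $(b-l_j)_+^{1/(\alpha-1)}$ lies on the $f_\alpha$-path.

*(a)* If $\dot f$ is concave, then $p^{f,\lambda}_j$ is a convex nonincreasing function of $l_j$. It can therefore be written as $c_1+\sum_{i\ge2}c_i(l_i-l_j)_+$ with $c_i\ge0$. This is a convex combination of points of the $\chi^2$-path, and Theorem 1 applies.

*(b)* Since $p^{f,\lambda}$ is nonincreasing, $P^{f,\lambda}_{\boldsymbol z}$ is a mixture of the measures $Q(\cdot\mid\mathsf L_{\boldsymbol z}\le l_i)$. The levels are multiples of $1/n$. Hence the $f_\alpha$-density with $b=l_i+1/n$ vanishes outside $\{\mathsf L_{\boldsymbol z}\le l_i\}$ and varies on this set by a factor of at most $(n+1)^{1/(\alpha-1)}$. The corresponding measure is at most this factor times $Q(\cdot\mid\mathsf L_{\boldsymbol z}\le l_i)$, which proves the claim.

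*(c)* Let the patterns be uniform on $\{1,\dots,4n\}$ with fixed labels, and describe each classifier by the set of patterns it mislabels. The models are the following:

- a model $\theta_1$ with error set $\{1,\dots,n\}$ and mass $e^{-25n}$;
- a family with one model for each error set of size $2n$, sharing the mass $e^{-26n}$ equally;
- a further model $\theta_2$ with error set $\{1,\dots,2n\}$ and the remaining mass.

Every model other than $\theta_1$ has risk $1/2$ and excess risk $1/4$.

Let $\lambda=e^{-25n}/n$. The $\chi^2$-density has the form $(b-\mathsf L_{\boldsymbol z})_+/\lambda$ and is at most $e^{25n}$ at $\theta_1$, so $b\le\mathsf L_{\boldsymbol z}(\theta_1)+1/n$. Thus $\theta_2$ receives no mass if some pattern falls in $\{n+1,\dots,2n\}$, which fails with probability $(3/4)^n$. The density is everywhere at most $(n+1)e^{25n}$, so the family receives mass at most $(n+1)e^{-n}\le(3/4)^n$. This proves the first bound.

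For every dataset, the fraction of the family with zero empirical risk is at least $\prod_{i=0}^{n-1}\frac{2n-i}{4n-i}\ge3^{-n}$. By Hoeffding's inequality, $\mathsf L_{\boldsymbol z}(\theta_1)\ge1/8$ with probability at least $1-e^{-n/32}$. Consider any Gibbs measure on this event.

- If $1/\lambda\le24n$, comparison with $\theta_2$ shows that $\theta_1$ has mass at most $2e^{-n}$.
- If $1/\lambda>24n$, comparison with the family shows that $\theta_1$ has mass at most $e^{-28n}/(e^{-26n}3^{-n})=(3e^{-2})^n$.

Both quantities are at most $2^{1-n}$, which proves the second bound. ∎

## Appendix F: Proof of Theorem 5

The proof uses Hoeffding's inequalities [22]. An average of $n$ independent $[0,1]$-valued variables deviates from its mean by $\varepsilon$ or more, in a given direction, with probability at most $\xi$. If its mean is at least $r$, it is at most $x\in[0,r]$ with probability at most $e^{-n\,d(x\|r)}$.

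*(a)* Let $p$ be the density of $P^{f,\lambda}_{\boldsymbol z}$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-2\xi$ on which $Q(\mathsf L_{\boldsymbol z}\le\rho+\varepsilon)\ge1/(2K)$. On $\mathcal E$, the density is at most $2K$ somewhere on this set, so
$$-\beta\le\rho+\varepsilon+\lambda\dot f(2K).$$
Hence, on $\mathcal E$ and for $u\ge\delta$, the hypothesis and (4) give
$$p(\theta)>u\ \Longrightarrow\ \mathsf L_{\boldsymbol z}(\theta)<-\beta-\lambda\dot f(u)\le\tau(u)-\varepsilon.\tag{10}$$

Let $t=\tau(u)$ and $k=\log^+u$. If $t\le\varepsilon$, the conclusion of (10) is impossible. Otherwise $n\,d(t\|r)=k$. The function $d(\cdot\|r)$ has second derivative at least $4$. By convexity and Pinsker's inequality, its derivative at $t$ is at most $-\sqrt{2k/n}$. Therefore
$$n\,d(t-\varepsilon\|r)\ge k+\varepsilon\sqrt{2nk}+2n\varepsilon^2.$$
For every $\theta$ with $\mathsf L_\mu(\theta)\ge r$, integrating the probability of (10) over $u$ gives
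$$\mathbb E\big[p(\theta)\mathbb 1_{\mathcal E}\big]\le\delta+\xi+\xi\int_0^\infty e^{-\varepsilon\sqrt{2nk}}\,\mathrm dk=\delta+\xi+\frac{\xi}{n\varepsilon^2}\le\delta+2\xi.$$
Integrating with respect to $Q$ and adding the probability of the complement of $\mathcal E$ proves (a).

*(b)* Let $nX$ be binomial with parameters $n$ and $r$. The first step is to show that, for all $u>0$,
$$\Pr\big(X\le\tau(u)+2\varepsilon\big)\ge(1-2\xi)\min\{1,1/u\}.\tag{11}$$
Let $t=\tau(u)$. If $t+\varepsilon\ge r$, this follows from Hoeffding's inequality. Otherwise, under the parameter $t+\varepsilon$, the event $t\le X\le t+2\varepsilon$ has probability at least $1-2\xi$. The likelihood ratio of the parameter $r$ to the parameter $t+\varepsilon$ at $X=x$ is
$$\exp\big(n\,d(x\|t+\varepsilon)-n\,d(x\|r)\big).$$
It increases with $x$, and at $x=t$ it is at least $e^{-n\,d(t\|r)}\ge\min\{1,1/u\}$. This proves (11).

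Let the patterns be uniform on $\{1,\dots,N\}$. Give mass $1/K$ to a classifier $\theta_1$ with an error set of size $\lfloor\rho N\rfloor$, and spread the remaining mass equally over all error sets of size $\lceil rN\rceil$. Below, $o(1)$ refers to $N\to\infty$.

With probability at least $1-\xi-o(1)$, the $n$ patterns are distinct and $\mathsf L_{\boldsymbol z}(\theta_1)\ge\rho-\varepsilon$. On this event, the number of errors of a model drawn from $Q(\cdot\mid\theta\ne\theta_1)$ is hypergeometric. Each of its $n+1$ probabilities is $1+o(1)$ times the corresponding binomial probability.

Fix such a dataset and any $\lambda\in(0,\infty)$. If $\theta_1$ has mass at most $1/2$, the other models have mass at least $\delta$. Otherwise the density at $\theta_1$ exceeds $K/2$, so
$$-\beta>\rho-\varepsilon+\lambda\dot f(K/2).$$
Since $\mathsf T_f(\lambda,K/2)<\rho-3\varepsilon$, some $u\ge\delta$ satisfies $-\beta>\tau(u)+2\varepsilon+\lambda\dot f(u)$. The density is then at least $u$ on $\{\mathsf L_{\boldsymbol z}\le\tau(u)+2\varepsilon\}$. By (11), the models other than $\theta_1$ have mass at least
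$$(1-o(1))(1-1/K)(1-2\xi)\,\delta.$$
This bound is uniform in $\lambda$ and extends to $\lambda\in\{0,\infty\}$ by continuity. Since $(1-\xi)(1-2\xi)>1-3\xi$, a sufficiently large $N$ proves (b). ∎

## Appendix G: Proof of Corollaries 2 and 3

*Upper bound in Corollary 2.* Write $\omega=\omega_f(n)$ and take $\lambda=\omega$. For $u\ge e$, Pinsker's inequality gives
$$r-\tau(u)\le\min\Big\{1,\sqrt{(\log u)/n}\Big\}\le\omega\dot f(u).$$
For $u\le e$, it gives $r-\tau(u)\le n^{-1/2}$. With $\delta/2$ in place of $\delta$, it follows that, for every $r$,
$$\mathsf T_f(\omega,2K)\ge r-\Delta_0,\qquad\Delta_0=n^{-1/2}+\omega\big(\dot f(2K)-\dot f(\delta/2)\big).$$
Apply Theorem 5(a) with $\xi=\delta/8$ and $r=\rho+\Delta_0+2\varepsilon$; the case $r\ge1$ is trivial. This gives $\mathsf W_f(n)\le\Delta_0+2\varepsilon$, which is at most $C\omega$ because $n^{-1/2}\le\omega\dot f(e)$.

*Lower bound in Corollary 2.* Use (4) with $r=1/2$ and confidence parameter $1/2$. Let $u=e^k$, where $k$ attains $\omega$. Since $d(t\|1/2)\le4(1/2-t)^2$, it holds that $r-\tau(u)\ge\frac12\sqrt{k/n}$.

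If $u\le K/2$, then $\mathsf T_f(K/2)\le\tau(u)$. Otherwise, average the terms of (4) at $u$ and at $1$, with weight $\dot f(K/2)/\dot f(u)$ on the first. This cancels $\lambda$. In both cases,
$$r-\mathsf T_f(K/2)\ge\frac{\dot f(2)}{\dot f(u)}\big(r-\tau(u)\big)\ge\frac{\dot f(2)}2\,\omega.$$
Take $\varepsilon=n^{-1/2}$ and $\rho=\mathsf T_f(K/2)+4\varepsilon$, which is positive. If $\rho\ge r$, the claimed bound is trivial. Otherwise, Theorem 5(b) gives a failure probability of at least $\frac38(1-3e^{-2})>\frac15$ under any tuning. Hence $\mathsf W_f(n)\ge r-\rho$, as claimed.

Finally, $\omega_f(n)\ge1/\dot f(\infty)$, and splitting the maximum at $k=\sqrt n$ shows that $\omega_f(n)\to0$ when $\dot f(\infty)=\infty$. Moreover, $\sqrt n\,\omega_f(n)$ is bounded if and only if $\sqrt k/\dot f(e^k)$ is bounded on $k\ge1$. This gives the two equivalences. ∎

*Proof of Corollary 3:* The first claim follows by taking $u=K$ in (4).

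For the second, note that $k\mapsto\tau(e^k/\delta)$ is convex and nonincreasing on $k\ge\log\delta$. By hypothesis, $k=\log u$ is a concave function of $\dot f(u)$. Hence $\tau(u/\delta)$ is a convex nonincreasing function of $\dot f(u)$ on $u\ge\delta$. A supporting line at $u=K$ gives $\lambda\ge0$ such that
$$\tau(u)\ge\tau(u/\delta)\ge\tau(K/\delta)-\lambda\big(\dot f(u)-\dot f(K)\big)\quad\text{for all }u\ge\delta.$$
If $\lambda>0$, the claim follows from (4). If $\lambda=0$, it follows by letting $\lambda\downarrow0$ in (4), since $\dot f(u)\ge\dot f(\delta)$. ∎
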